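# A Short Proof of the Discrete Convexity Results for Patient Visit Itineraries in Tandem Systems

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A visit itinerary gives a patient an appointment at every stage of a multi-stage service. Liu, Wan and Wang (2024) showed that the cost of such itineraries can fail to be submodular or L-convex, although its overtime component has both properties. We give a simpler proof of this result. **Methodology/results:** As in their analysis, costs are functions on the space of all schedules, and working hours are counted from the opening time. Service times have finite means. The positive statements follow because every event time commutes with the componentwise maximum of two schedules. The negative statements concern systems with at least two stations and two patients. They all follow from one example with unit service times and three binary parameters. For these systems we also obtain an exact condition, assuming that each regular cost rate is at least its leisure or recoverable counterpart. The total cost is L-convex under every service time distribution if and only if the two waiting cost rates agree for each patient after the first, and the two idling cost rates agree for each provider after the first. **Managerial implications:** One gap between these rates is enough to lose the general guarantee of discrete convexity, even when service times are constant.

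*Key words:* patient scheduling, tandem systems, submodularity, L-convexity, max-plus linearity

## 1. Introduction

Many outpatient visits consist of several services in a fixed order, such as a test, a consultation and a treatment. When each service has its own appointment, a patient may wait either before the appointed time or after it, and the two experiences need not be equally costly. The same is true of a provider's idle time. Liu, Wan and Wang (2024), henceforth LWW, built a scheduling model around these distinctions.

Their central structural result is their Proposition 1 (Discrete Convexity). With at least two stations and two patients, and with positive cost rates, each of the four waiting and idling costs can fail to be submodular and L-convex. So can the total cost. The overtime cost always has both properties. This result explains why single-stage methods do not carry over, and it motivates the solution methods in the rest of their paper. LWW label no statement as a theorem, and we take this proposition as their main one.

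Their proof has two components. The negative statements use four examples, each evaluated at four schedules. The positive statement postpones two appointments, classifies the services according to which postponements reach them, and then argues by contradiction through nested cases.

This paper makes three contributions.

- We replace the case analysis with a single inequality (Lemma 1). It needs no perturbations, critical paths or duality.
- We replace the four examples with one example and a symmetry (Lemma 2). Its waiting times are explicit polynomials in three binary parameters.
- The same two lemmas determine exactly which admissible cost rates make the total cost L-convex under every distribution, when there are at least two stations and two patients. This strengthens both part 3 of LWW's Proposition 1 and their Lemma 2.

As a by-product, we shorten the proof that integer service times and working hours admit an integer optimal schedule. LWW's concave reformulation depends on that fact. We do not revisit their cone-splitting algorithm or their approximation bound.

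Section 2 discusses earlier work. Section 3 gives the model and the main result, Section 4 treats the reformulation, and Section 5 adds no-shows and unpunctual arrivals. Section 6 concludes. All proofs are in the Appendix, and none relies on a cited result.

## 2. Literature Review

The closest work is LWW, which contains the only earlier proof of the tandem result that we know. We take from it the model, the telescoping identities (8), and the plan of proving submodularity of start times on each sample path. The use of small deterministic counterexamples is also theirs. Their two idling examples are transposes of their two waiting examples, although they verify each separately.

For a single station, Begen and Queyranne (2011) proved L-convexity and integrality under conditions on the cost rates, starting from a critical-path formula for completion times. Ge et al. (2014) simplified and extended that analysis through a dual network flow structure. When the decisions are the numbers of patients per slot, the corresponding property is multimodularity (Kaandorp and Koole 2007, Zacharias and Yunes 2020). These papers do not address the two kinds of waiting and idling that arise between stations.

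Our tools are classical. Tandem queues are max-plus linear systems (Baccelli et al. 1992), and Altman et al. (2003) use this structure to obtain multimodularity in admission control. That a function preserving maxima is submodular goes back to Choquet (1954), and the maximum of the coordinates is a standard example of an L-convex function (Murota 2003). Rounding all coordinates with a common threshold is the device behind the extension of Lovász (1983); see also Bertsimas et al. (1999). We claim no novelty for these facts. What we add is their direct use in this model, the example of Lemma 2, and the exact condition on the cost rates.

## 3. The Model

Patients $k=1,\dots,K$ pass in order through single-provider stations $n=1,\dots,N$, where $K\ge1$ and $N\ge2$. Patient $k$ has appointment time $a_k^n$ and service time $\delta_k^n$ at station $n$. The service times are nonnegative integer random variables with finite means and an arbitrary joint distribution. Station $n$ has $T^n$ regular working slots.

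The patient's ready time $r_k^n$, the provider's available time $v_k^n$, the start time $s_k^n$ and the off-duty time $f^n$ are given by

$$r_k^1=a_k^1,\qquad r_k^n=\max\{a_k^n,\ s_k^{n-1}+\delta_k^{n-1}\}\quad(n\ge2),\tag{1}$$

$$v_1^n=a_1^n,\qquad v_k^n=\max\{a_k^n,\ s_{k-1}^n+\delta_{k-1}^n\}\quad(k\ge2),\tag{2}$$

$$s_k^n=\max\{r_k^n,v_k^n\},\qquad f^n=\max\{s_K^n+\delta_K^n,\ a_1^1+T^n\}.\tag{3}$$

We call these the *event times*. Regular and leisure waiting, regular and recoverable idling, and overtime are, respectively,

$$\Gamma_{W,k}=\sum_{n=1}^N(s_k^n-r_k^n),\qquad \Gamma_{L,k}=\sum_{n=2}^N(r_k^n-s_k^{n-1}-\delta_k^{n-1}),\tag{4}$$

$$\Gamma_I^n=\sum_{k=1}^K(s_k^n-v_k^n),\qquad \Gamma_R^n=\sum_{k=2}^K(v_k^n-s_{k-1}^n-\delta_{k-1}^n),\tag{5}$$

$$\Gamma_O^n=f^n-a_1^1-T^n.\tag{6}$$

The cost rates satisfy $0\le C_{L,k}\le C_{W,k}$, $0\le C_R^n\le C_I^n$ and $C_O^n\ge0$. The total cost is

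$$\Gamma=\sum_{k}\big(C_{W,k}\Gamma_{W,k}+C_{L,k}\Gamma_{L,k}\big)+\sum_{n}\big(C_I^n\Gamma_I^n+C_R^n\Gamma_R^n+C_O^n\Gamma_O^n\big).\tag{7}$$

The sums in (4) and (5) telescope:

$$\Gamma_{W,k}+\Gamma_{L,k}=\Phi_k:=s_k^N-a_k^1-\sum_{n<N}\delta_k^n,\qquad \Gamma_I^n+\Gamma_R^n=\Psi^n:=s_K^n-a_1^n-\sum_{k<K}\delta_k^n.\tag{8}$$

Let $\mathcal A$ be the set of real schedules $\boldsymbol a$ that are nondecreasing in $k$ and in $n$ and satisfy $a_1^1=0$ and $0\le a_k^n\le T^n$. Problem **(P)** is to minimize $\mathbb E\,\Gamma(\boldsymbol a)$ over the integer points of $\mathcal A$.

**Remark 1.** L-convexity compares $\boldsymbol a$ with $\boldsymbol a+\boldsymbol 1$, so it concerns the costs as functions on the whole space, with $a_1^1$ free. LWW display $f^n$ under the normalization $a_1^1=0$. Their proof lets $f^n$ shift with the schedule, which means that working hours are counted from the opening time $a_1^1$. Equation (3) makes this convention explicit.

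### 3.1. Structural Properties

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Definition 1.** A function $g:\mathbb R^{KN}\to\mathbb R$ is *submodular* if

$$g(\boldsymbol a\vee\boldsymbol b)+g(\boldsymbol a\wedge\boldsymbol b)\le g(\boldsymbol a)+g(\boldsymbol b)\quad\text{for all }\boldsymbol a,\boldsymbol b.\tag{9}$$

It is *L-convex* if, in addition, $g(\boldsymbol a+t\boldsymbol 1)=g(\boldsymbol a)+tQ$ for some constant $Q$ and all $\boldsymbol a$ and $t$.

LWW use (9) only for pairs that differ from $\boldsymbol a\wedge\boldsymbol b$ by distinct unit vectors. Our positive results give (9) for all pairs, and our counterexamples are integer pairs of their special kind. The results therefore hold under either definition, on $\mathbb R^{KN}$ or on $\mathbb Z^{KN}$.

Affine functions are L-convex. Nonnegative linear combinations and finite expectations of L-convex functions are again L-convex.

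**Lemma 1.** *For fixed service times, every event time is a nondecreasing L-convex function of $\boldsymbol a$.*

For the negative statements, we start from a schedule with no waiting and move a few appointments one slot earlier.

**Lemma 2.** *Let all service times equal one, and fix $m$ with $2\le m\le K$. For $x,y,z\in\{0,1\}$, set*

$$a_k^1=k-x\ \ (k<m),\qquad a_m^1=m-y,\qquad a_m^2=m+1-z,$$

*and set $a_k^n=k+n-1$ elsewhere. Then*

$$\begin{gathered}r_k^1=v_k^1=s_k^1=k-x\ \ (k<m),\qquad r_m^1=m-y,\\ v_m^1=s_m^1=m-xy,\qquad r_m^2=m+1-xyz,\end{gathered}\tag{10}$$

*and every other $r_k^n$, $v_k^n$ and $s_k^n$ equals $k+n-1$.*

**Proposition 1 (Discrete Convexity).** *Fix $N\ge2$, $K\ge1$ and $T^1,\dots,T^N$.*

1. *Suppose that $K\ge2$, that all waiting and idling cost rates are positive, and that all service times equal one. Then none of the four costs*
$$\sum_kC_{W,k}\Gamma_{W,k},\qquad \sum_kC_{L,k}\Gamma_{L,k},\qquad \sum_nC_I^n\Gamma_I^n,\qquad \sum_nC_R^n\Gamma_R^n$$
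*is submodular or L-convex.*

2. *The overtime cost $\sum_nC_O^n\Gamma_O^n$ is submodular and L-convex, on every sample path and in expectation, under every service time distribution.*

3. *The same is true of the total cost $\Gamma$ if*
$$C_{W,k}=C_{L,k}\ \text{ for all }k\ge2\qquad\text{and}\qquad C_I^n=C_R^n\ \text{ for all }n\ge2.\tag{11}$$
*If $K\ge2$ and (11) fails, then $\Gamma$ is neither submodular nor L-convex when all service times equal one.*

Parts 1 and 2 give the corresponding parts of LWW's Proposition 1. Their part 3 asserts failure for some cost rates, and our part 3 identifies all such rates. It also contains their Lemma 2, which assumes the equalities in (11) for $k=1$ and $n=1$ as well.

**Remark 2.** LWW do not state the condition $K\ge2$, but their examples use it, and it is necessary. If $K=1$, then $\Gamma_{W,1}=\Gamma_R^n=0$, $\Gamma_{L,1}=\Phi_1$ and $\Gamma_I^n=\Psi^n$. All costs are then L-convex by Lemma 1.

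**Remark 3.** All our counterexample schedules are nonnegative and nondecreasing in $k$ and $n$. Those for regular waiting, regular idling and total cost have $a_1^1=0$, so they are feasible for (P) whenever $T^n\ge K+n-1$ for all $n$. Those for leisure waiting and recoverable idling vary $a_1^1$, as LWW's do.

## 4. Reformulation

Although the objective of (P) need not be L-convex, its integer constraint can always be dropped. This is Remark 1 of LWW, which they prove by repeatedly shifting groups of appointments with equal fractional parts. A single rounding step suffices.

**Proposition 2.** *For $\boldsymbol a\in\mathcal A$ and $\theta\in[0,1)$, let $\boldsymbol a^\theta=\lfloor\boldsymbol a+\theta\boldsymbol 1\rfloor$. With integer service times and working hours, $\boldsymbol a^\theta$ is feasible for (P), and*

$$\int_0^1\mathbb E\,\Gamma(\boldsymbol a^\theta)\,d\theta=\mathbb E\,\Gamma(\boldsymbol a).$$

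*Hence $\mathbb E\,\Gamma$ attains its minimum over $\mathcal A$ at an integer point.*

Now suppose that the service times are drawn uniformly from a finite set of scenarios. In each scenario, treat $\boldsymbol s$ and $\boldsymbol f$ as variables subject to

$$\begin{gathered}s_k^n\ge a_k^n,\qquad s_k^n\ge s_k^{n-1}+\delta_k^{n-1}\ \ (n\ge2),\qquad s_k^n\ge s_{k-1}^n+\delta_{k-1}^n\ \ (k\ge2),\\ f^n\ge T^n,\qquad f^n\ge s_K^n+\delta_K^n,\end{gathered}\tag{12}$$

and define

$$\begin{aligned}G={}&\sum_k\Big[C_{W,k}\Phi_k-(C_{W,k}-C_{L,k})\sum_{n\ge2}(a_k^n-s_k^{n-1}-\delta_k^{n-1})^+\Big]\\&+\sum_n\Big[C_I^n\Psi^n-(C_I^n-C_R^n)\sum_{k\ge2}(a_k^n-s_{k-1}^n-\delta_{k-1}^n)^++C_O^n(f^n-T^n)\Big].\end{aligned}$$

**Corollary 1.** *Minimizing the scenario average of $G$ subject to $\boldsymbol a\in\mathcal A$ and (12) is a concave minimization over a polyhedron. Its optimal value equals that of (P), and rounding an optimal $\boldsymbol a$ with a suitable $\theta$ solves (P).*

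This is LWW's Proposition 3. Apart from the integrality step, our proof of it is essentially theirs.

## 5. Model Extension

LWW also allow no-shows and unpunctual arrivals. Each $\delta_k^n$ is multiplied by an attendance indicator, waiting is counted only at attended stations, and the first ready time becomes $r_k^1=a_k^1+\epsilon_k$ for a random offset $\epsilon_k$ with finite mean.

On a sample path, these changes affect only the additive constants in (1)–(3). Lemma 1 and part 2 of Proposition 1 therefore keep their proofs. The counterexamples for $K\ge2$ remain available as the case of full attendance and zero offsets. This recovers Remark 4 of LWW. We make no claim about the sufficiency of (11) in the extended model.

## 6. Concluding Remarks

The positive and negative results have a common source. Every event time is L-convex, so a cost inherits this property whenever event times enter it with nonnegative weights, apart from affine terms. Charging more for regular than for leisure waiting gives a ready time a negative weight. Charging more for regular than for recoverable idling does the same to an available time. Lemma 2 isolates that one term and shows that the other costs cannot always compensate for it.

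Condition (11) concerns all distributions at once. We have not determined which cost rates give submodularity for a particular distribution.

## References

Altman, E., B. Gaujal, A. Hordijk. 2003. *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Springer.

Baccelli, F., G. Cohen, G. J. Olsder, J.-P. Quadrat. 1992. *Synchronization and Linearity*. Wiley.

Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Mathematics of Operations Research* **36**(2) 240–257.

Bertsimas, D., C.-P. Teo, R. Vohra. 1999. On dependent randomized rounding algorithms. *Operations Research Letters* **24**(3) 105–114.

Choquet, G. 1954. Theory of capacities. *Annales de l'Institut Fourier* **5** 131–295.

Ge, D., G. Wan, Z. Wang, J. Zhang. 2014. A note on appointment scheduling with piecewise linear cost functions. *Mathematics of Operations Research* **39**(4) 1244–1251.

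Kaandorp, G. C., G. Koole. 2007. Optimal outpatient appointment scheduling. *Health Care Management Science* **10** 217–229.

Liu, N., G. Wan, S. Wang. 2024. Design of patient visit itineraries in tandem systems. *Manufacturing & Service Operations Management* **26**(3) 972–991.

Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, 235–257.

Murota, K. 2003. *Discrete Convex Analysis*. SIAM.

Zacharias, C., T. Yunes. 2020. Multimodularity in the stochastic appointment scheduling problem with discrete arrival epochs. *Management Science* **66**(2) 744–763.

## Appendix: Proofs of Analytical Results

**Proof of Lemma 1:** Consider the two properties

$$g(\boldsymbol a\vee\boldsymbol b)=\max\{g(\boldsymbol a),g(\boldsymbol b)\},\qquad g(\boldsymbol a+t\boldsymbol 1)=g(\boldsymbol a)+t.$$

Each coordinate function has them, and they survive adding a constant and taking the maximum of two functions. By (1)–(3), every event time $g$ has them. The first property makes $g$ nondecreasing, so

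$$g(\boldsymbol a\vee\boldsymbol b)+g(\boldsymbol a\wedge\boldsymbol b)\le\max\{g(\boldsymbol a),g(\boldsymbol b)\}+\min\{g(\boldsymbol a),g(\boldsymbol b)\}=g(\boldsymbol a)+g(\boldsymbol b).\qquad\square$$

**Proof of Lemma 2:** When $x=y=z=0$, the recursions give $r_k^n=v_k^n=s_k^n=k+n-1$. By monotonicity, $k+n-1$ is an upper bound on these times for all $x,y,z$. It is also a lower bound wherever $a_k^n=k+n-1$. The same holds for $v_m^2$ and $s_m^2$, since both are at least $a_{m-1}^2+1=m+1$.

Only the times in (10) remain. Those with $k<m$, and $r_m^1$, are immediate from (1)–(3). Finally,

$$v_m^1=s_m^1=\max\{m-y,\ m-x\}=m-xy,$$

$$r_m^2=\max\{m+1-z,\ m+1-xy\}=m+1-xyz.\qquad\square$$

**Proof of Proposition 1:** We use two observations.

*Test.* Let $p,q\in\{0,1\}$ move two different appointments earlier by $p$ and $q$ slots. The schedules with $(p,q)=(1,0)$ and $(0,1)$ have meet $(1,1)$ and join $(0,0)$. A cost of the form $\varphi(p)+c\,pq$ with $c>0$ therefore violates (9) by $c$. It is then neither submodular nor L-convex.

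*Symmetry.* Exchanging the roles of patients and stations exchanges $r$ with $v$ in (1)–(2) and preserves $s$. It therefore exchanges $\Gamma_W$ with $\Gamma_I$ and $\Gamma_L$ with $\Gamma_R$. It also preserves unit service times and the operations $\vee$ and $\wedge$.

*Part 1.* Take $m=2$ in Lemma 2, so that each of $x,y,z$ moves one appointment. Substituting (10) into (4) gives

$$\sum_kC_{W,k}\Gamma_{W,k}=C_{W,2}\,(y-xy+xyz),\qquad \sum_kC_{L,k}\Gamma_{L,k}=C_{L,1}\,x+C_{L,2}\,xy(1-z).$$

At $x=1$ the first cost is $C_{W,2}\,yz$. At $z=0$ the second is $C_{L,1}\,x+C_{L,2}\,xy$. Both fail the test. The two idling costs follow by symmetry.

*Part 2.* By (6) and Lemma 1, $\Gamma_O^n$ is an L-convex function plus an affine one. Take the weighted sum, and then the expectation.

*Part 3.* We have $\Gamma_{W,1}=0$ because $v_1^n=a_1^n\le r_1^n$, and $\Gamma_I^1=0$ by symmetry. Under (11), identities (8) thus give

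$$\Gamma=\sum_kC_{L,k}\Phi_k+\sum_n\big(C_R^n\Psi^n+C_O^n\Gamma_O^n\big).$$

Each of $\Phi_k$, $\Psi^n$ and $\Gamma_O^n$ is an event time plus an affine function. By Lemma 1, $\Gamma$ is L-convex, and so is its expectation.

Conversely, suppose that $C_{W,m}>C_{L,m}$ for some $m\ge2$, and take $x=1$ in Lemma 2. The only event time that depends on $z$ is $r_m^2=m+1-yz$; the off-duty times do not, as they are functions of $\boldsymbol s$ and $a_1^1$. By (4)–(7), $r_m^2$ enters $\Gamma$ with coefficient $C_{L,m}-C_{W,m}$. Hence, for some function $\varphi$,

$$\Gamma=\varphi(y)+(C_{W,m}-C_{L,m})\,yz,$$

which fails the test. If instead $C_I^m>C_R^m$ for some $m\ge2$, use the transposed schedules, which exist because $K\ge2$. Now only $v_2^m=m+1-yz$ depends on $z$, and in the same way $\Gamma=\varphi(y)+(C_I^m-C_R^m)\,yz$ for some $\varphi$. $\square$

**Proof of Proposition 2:** The map $t\mapsto\lfloor t+\theta\rfloor$ is nondecreasing and fixes the integers, so $\boldsymbol a^\theta\in\mathcal A$. The map also commutes with maxima and with adding integers. By (1)–(3), every event time $g$ therefore satisfies $g(\boldsymbol a^\theta)=\lfloor g(\boldsymbol a)+\theta\rfloor$.

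Now $\int_0^1\lfloor t+\theta\rfloor\,d\theta=t$, and on $\mathcal A$ the cost $\Gamma$ is an affine function of the event times. Hence $\int_0^1\Gamma(\boldsymbol a^\theta)\,d\theta=\Gamma(\boldsymbol a)$ on each sample path. Since $\boldsymbol a^\theta$ takes finitely many values, we may take expectations, and one of these values has expected cost at most $\mathbb E\,\Gamma(\boldsymbol a)$. The last claim follows because $\mathcal A$ has finitely many integer points. $\square$

**Proof of Corollary 1:** The assumptions on the cost rates make $G$ concave in $(\boldsymbol a,\boldsymbol s,\boldsymbol f)$ and nondecreasing in $(\boldsymbol s,\boldsymbol f)$. For fixed $\boldsymbol a\in\mathcal A$, induction on $k+n$ shows that (1)–(3) give the componentwise least solution of (12). At that solution, the two sums of positive parts in $G$ are $\Gamma_{L,k}$ and $\Gamma_R^n$, so $G=\Gamma$ by (8). Minimizing over $(\boldsymbol s,\boldsymbol f)$ in each scenario thus leaves the minimization of $\mathbb E\,\Gamma$ over $\mathcal A$, and Proposition 2 applies. $\square$
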